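# Planar moments and the capacities of random quantum channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute the classical, quantum and private capacities of the channel defined by a Haar random isometry $\mathbb C^d\to\mathbb C^n\otimes\mathbb C^k$. With high probability, the error tends to zero when $\log d=o(\log nk)$, and it is bounded by a universal constant whenever $d\le\max(n,k)$. In the first regime, regularization brings asymptotically no gain, the quantum and private capacities tend to zero for $k\ge n$, and every state supported on the range of the isometry has entanglement cost asymptotically equal to Page's entropy. These results follow from a variational formula for the output entropy, which holds with the same accuracy for all inputs entangled with a reference system of any dimension.

## 1. Introduction

Collins and Nechita [5] used Wick and Weingarten calculus to describe outputs of random quantum channels whose output dimension $n$ and environment dimension $k$ grow proportionally. They treated one channel on a prescribed input, and two channels on a Bell state. Their input dimension is usually $n$, but in Section 6.2 of their paper it is a free parameter $d$, which may stay bounded. They left open whether the scaling $k\sim cn$ produces violations of additivity, for conjugate or for independent channels.

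Behind that question lies the problem of finding the capacities of a random channel. A capacity involves arbitrarily many copies of the same channel, and an input chosen after the channel has been drawn. Moment computations concern prescribed inputs, and net arguments fail when the number of copies is unbounded. The distinction matters, since entangled inputs can increase the Holevo information [11], even by an arbitrarily large amount [24]. We show that finitely many moments nevertheless determine the capacities, to an accuracy that depends only on how many moments are used.

Let $V:\mathbb C^d\to\mathbb C^n\otimes\mathbb C^k$ be a Haar distributed isometry and let $\Phi(\rho)=\operatorname{Tr}_k(V\rho V^*)$. We write $C$, $Q$ and $P$ for the classical, quantum and private capacities, $\chi$ for the Holevo information, $H_{\min}$ for the minimum output entropy and $E_C$ for the entanglement cost. Logarithms are natural and all systems are finite-dimensional. The answers are expressed through Page's function [21],
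$$
\mathsf h(n,k)=\log\min(n,k)-\frac{\min(n,k)}{2\max(n,k)}.
$$
Put
$$
C_*=\mathsf h(n,kd)-\mathsf h(n,k),\qquad Q_*=\max\{0,\ \mathsf h(n,kd)-\mathsf h(k,nd)\}.
$$

**Theorem 1.1.** *There is a universal constant $K$ with the following property. Let $d\le\max(n,k)$ and $nk\ge16$, and set*
$$
\delta=\min\Big\{1,\frac{\log(d\log nk)}{\log nk}\Big\},\qquad \varepsilon=K\delta\log^2(2/\delta).
$$
*With probability at least $1-(nk)^{-2}$, all of the following hold.*

1. *$|C(\Phi)-C_*|\le2\varepsilon$.*
2. *$|Q(\Phi)-Q_*|\le2\varepsilon$ and $|P(\Phi)-Q_*|\le4\varepsilon$.*
3. *Every state $\sigma$ supported on the range of $V$ satisfies $|E_C(\sigma)-\mathsf h(n,k)|\le\varepsilon$.*
4. *For every channel $\Psi$, which may depend on $V$,*
$$
H_{\min}(\Phi\otimes\Psi)\ge H_{\min}(\Phi)+H_{\min}(\Psi)-2\varepsilon,\qquad
\chi(\Phi\otimes\Psi)\le\chi(\Phi)+\chi(\Psi)+4\varepsilon .
$$

The Borel–Cantelli lemma turns this into explicit limits.

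**Corollary 1.2.** *Let $n\to\infty$ and $k/n\to c\in(0,\infty)$. If $d\to\infty$ and $\log d=o(\log n)$, then almost surely*
$$
C(\Phi)\to\begin{cases}\frac c2-\log c,&c\le1,\\[2pt] \frac1{2c},&c\ge1,\end{cases}
\qquad Q(\Phi),\,P(\Phi)\to\max\{0,-\log c\}.
$$
*If $d$ is fixed, then almost surely $C(\Phi)-C_*\to0$ and*
$$
Q(\Phi),\,P(\Phi)\to\begin{cases}\log d-\frac c2\big(d-\frac1d\big),&c\le 1/d,\\[2pt] -\log c-\frac1{2d}\big(\frac1c-c\big),&1/d\le c\le1,\\[2pt] 0,&c\ge1.\end{cases}
$$

In particular, for $d=n^{o(1)}$ no partner, whether independent, conjugate or specially designed, gives a violation of additivity of nonvanishing size. For $d=n$ we prove only that any violation is bounded by a universal constant. We do not prove exact additivity at finite $n$.

All these statements come from one formula. For a positive definite matrix $\alpha$, let $J(\alpha)=\operatorname{Tr}(\alpha-1-\log\alpha)$. For a state $\omega$ of a bipartite system $EF$ and $s>0$, define
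$$
\Lambda_s(\omega)=\min_{\alpha,\beta>0}\Big\{nJ(\alpha)+kJ(\beta)+\frac1s\operatorname{Tr}\big[\omega(\alpha\otimes\beta^{\mathsf T})\big]\Big\},\tag{1}
$$
where $\alpha$ acts on $E$ and $\beta$ on $F$. The *planar entropy* of $\omega$ is
$$
\mathcal H_{n,k}(\omega)=\int_0^\infty\big[\Lambda_s(\omega)-\log(1+1/s)\big]\,ds.\tag{2}
$$

**Theorem 1.3.** *Under the assumptions of Theorem 1.1, the following holds with probability at least $1-(nk)^{-2}$. Let $R=\mathbb C^d$ be the input system. For all systems $E,F$ and all pure states $\psi$ of $REF$,*
$$
\big|H\big((\Phi\otimes\mathrm{id})(\psi_{RE})\big)-\mathcal H_{n,k}(\psi_{EF})\big|\le\varepsilon .
$$

We now compare this with earlier work. Decoupling [14] describes the two extremes, where one of $n,k$ is so much larger than the other that the channel is nearly perfect or nearly useless. Hayden, Leung and Winter [13] showed that all states of a random subspace are highly entangled, and left open whether this survives regularization. Montanaro [20] and Fukuda and Nechita [8] obtained regularized bounds from multiplicative operator norms. For $n=k$, the partial transposition bound of [20] limits $C(\Phi)$ to $\frac12\log d+O(1)$, whereas the limit in the first case of Corollary 1.2 is $\frac12$.

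Exact single-letter formulas have recently been proved for low-noise channels [2, 26], and for the classical capacity when $d=2$ [27]. The hypothesis of [2, Theorem 2] corresponds here to $c=O(d^{-3})$. Our results are asymptotic, but they cover every $c$, including the transition at $c=1$. We know of no earlier determination of the capacities of random channels across this transition.

Several ingredients of the proof have known ancestors. Expressions like (1) are familiar as deterministic equivalents of log-determinants [10]. Their critical point equations are those of operator-valued semicircular elements [15], and Mai and Speicher [18] relate the determinants of such elements to operator scaling. We combine this scaling with a companion matrix of Ihara–Bass type [1]; see [4] for nonbacktracking operators with matrix coefficients. The passage to capacities uses the telescoping argument of Leung and Smith [17] and the arguments for degradable channels in [7, 23]. The new point is an error bound that is uniform over coefficients of any size, including coefficients that depend on $V$. Its usefulness comes from the concavity of (1) in $\omega$.

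Section 2 recalls capacities and Wick calculus, and Section 3 studies the planar entropy. Section 4 proves a deterministic comparison theorem, which Section 5 applies to random isometries. Section 6 computes the capacities. A norm estimate, needed only when $\delta$ is not small, is proved in the Appendix.

## 2. Channels, capacities and Wick calculus

Throughout, $\|\cdot\|_p$ is the Schatten norm for the unnormalized trace, $N=\min(n,k)$, and $K$ denotes universal constants that may change from line to line.

### 2.1. Channels as tuples of matrices

We identify vectors of $\mathbb C^a\otimes\mathbb C^b$ with $a\times b$ matrices. An isometry $V$ then becomes an *orthonormal tuple* $X=(X_1,\dots,X_d)$ of $n\times k$ matrices, with $X_i=Ve_i$ and $\operatorname{Tr}X_iX_j^*=\delta_{ij}$. The complementary channel is $\Phi^c(\rho)=\operatorname{Tr}_n(V\rho V^*)$.

A pure state of $REF$ is given by a vector $\sum_ie_i\otimes Y_i$ with $\sum_i\|Y_i\|_2^2=1$. If $\omega=\psi_{EF}$, then
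$$
\omega_E=\sum_iY_iY_i^*,\qquad\omega_F^{\mathsf T}=\sum_iY_i^*Y_i,\qquad
\operatorname{Tr}[\omega(\alpha\otimes\beta^{\mathsf T})]=\sum_i\operatorname{Tr}(\alpha Y_i\beta Y_i^*).
$$
The joint state of the output and $E$ is
$$
(\Phi\otimes\mathrm{id})(\psi_{RE})=MM^*,\qquad M=\sum_iX_i\otimes Y_i.\tag{3}
$$

### 2.2. Capacities

The Holevo information $\chi(\Phi)$ is the maximum of $H(\Phi(\bar\rho))-\sum_xp_xH(\Phi(\rho_x))$ over ensembles $(p_x,\rho_x)$ with average $\bar\rho$. Ensembles of pure states suffice. Put
$$
I_r(\rho)=H(\Phi^{\otimes r}(\rho))-H((\Phi^c)^{\otimes r}(\rho)).
$$
The coding theorems (see [6, 25]) state that
$$
C(\Phi)=\lim_r\frac{\chi(\Phi^{\otimes r})}r,\qquad Q(\Phi)=\sup_r\max_\rho\frac{I_r(\rho)}r,
$$
$$
P(\Phi)=\lim_r\frac1r\max_{(p_x,\rho_x)}\Big[I_r(\bar\rho)-\sum_xp_xI_r(\rho_x)\Big]\ \ge\ Q(\Phi).
$$
Also, $E_C(\sigma)=\lim_rE_F(\sigma^{\otimes r})/r$, where $E_F$ is the least average entanglement entropy of a decomposition into pure states [12].

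**Lemma 2.1** (after [17]). *Let $\Phi,\Theta$ be channels with the same input $R$. Suppose that, for some constant $\kappa$, all $E$ and all states $\rho$ of $RE$,*
$$
|H((\Phi\otimes\mathrm{id})(\rho))-H((\Theta\otimes\mathrm{id})(\rho))-\kappa|\le\varepsilon .
$$
*Then $|H(\Phi^{\otimes r}(\rho))-H(\Theta^{\otimes r}(\rho))-r\kappa|\le r\varepsilon$ for all $r$ and all states $\rho$ of $R^{\otimes r}$.*

*Proof.* Replace $\Phi$ by $\Theta$ in one factor at a time, taking for $E$ the outputs of the other factors. ∎

### 2.3. Planar moments

For any tuple $X$ of $n\times k$ matrices and $\mathbf i,\mathbf j\in\{1,\dots,d\}^q$, define the moment of order $q$
$$
\tau_X(\mathbf i,\mathbf j)=\operatorname{Tr}(X_{i_1}X_{j_1}^*\cdots X_{i_q}X_{j_q}^*).
$$
A *Gaussian tuple* $G$ has independent centered complex Gaussian entries of variance $1/(nk)$. Let $\gamma$ be the cycle $t\mapsto t-1$ in $\mathcal S_q$, and let $\#$ count cycles. Wick's formula gives
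$$
\mathbb E\,\tau_G(\mathbf i,\mathbf j)=(nk)^{-q}\sum_{\pi\in\mathcal S_q}k^{\#\pi}n^{\#(\gamma^{-1}\pi)}\prod_t\mathbf 1\{i_t=j_{\pi(t)}\}.\tag{4}
$$

We use the standard facts recalled in [5, Lemma 2.5]. For $\pi,\sigma\in\mathcal S_q$, the number $q+\#\sigma-\#\pi-\#(\sigma^{-1}\pi)$ is even and nonnegative. If it vanishes, then $\pi$ preserves each cycle of $\sigma$. For $\sigma=\gamma$, it vanishes exactly when the corresponding pairing of the $2q$ matrices is noncrossing.

Let $\tau_0(\mathbf i,\mathbf j)$ be the part of (4) coming from noncrossing pairings. There are at most $4^q$ of them, so
$$
0\le\tau_0(\mathbf i,\mathbf j)\le4^qN^{1-q}.\tag{5}
$$

## 3. The planar entropy

The function $J$ is nonnegative and has compact sublevel sets, so the minimum in (1) is attained. We will not need uniqueness.

**Lemma 3.1.** *Every minimizer in (1) satisfies*
$$
\alpha^{-1}=1+\frac1{ns}\sum_iY_i\beta Y_i^*,\qquad\beta^{-1}=1+\frac1{ks}\sum_iY_i^*\alpha Y_i,\tag{6}
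$$
$$
0\le1-\alpha\le\frac{\omega_E}{\omega_E+ns},\qquad0\le1-\beta\le\frac{\omega_F^{\mathsf T}}{\omega_F^{\mathsf T}+ks}.\tag{7}
$$

*Proof.* Equations (6) say that the gradient vanishes. They imply $\alpha,\beta\le1$. Substituting $\beta\le 1$ in the first gives $\alpha^{-1}\le1+\omega_E/(ns)$, which we invert. The bound for $\beta$ is symmetric. ∎

**Proposition 3.2.** *The integral (2) converges absolutely, and it has the following properties.*

1. *$\mathcal H_{n,k}$ is concave and invariant under local unitaries.*
2. *It is unchanged if $n$ is exchanged with $k$ and $E$ with $F$.*
3. *$\mathcal H_{tn,tk}=\mathcal H_{n,k}+\log t$.*
4. *If $E=\mathbb C$ and $F=\mathbb C^d$, then $\mathcal H_{n,k}(\mathrm I/d)=\mathcal H_{n,kd}(1)$, where $1$ is the state of $\mathbb C\otimes\mathbb C$.*

*Proof.* Taking $\beta=1$ and optimizing $\alpha$ gives
$$
0\le\Lambda_s\le n\operatorname{Tr}\log(1+\omega_E/(ns))\le1/s .
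$$
By (7), the last term of (1) is at least $s^{-1}(1+\frac1{ns})^{-1}(1+\frac1{ks})^{-1}$ at a minimizer. The integrand of (2) is therefore $O(\log(1/s))$ at zero and $O(s^{-2})$ at infinity.

The function $\Lambda_s$ is a minimum of affine functions of $\omega$, hence concave. The invariances in 1 and 2 are visible in (1). For 3, use $\Lambda_s^{tn,tk}=t\Lambda_{ts}^{n,k}$ together with
$$
\int_0^x\Lambda_s\,ds=\mathcal H_{n,k}+1+\log x+o(1)\qquad(x\to\infty).
$$
In 4, equations (6) force $\beta$ to be scalar, and (1) reduces to the scalar problem with parameters $(n,kd)$. ∎

For a channel $\Theta$ with input $R$ and a constant $\kappa$, we write
$$
\Theta\approx_\varepsilon\mathcal H_{n,k}+\kappa
$$
if $|H((\Theta\otimes\mathrm{id})(\psi_{RE}))-\mathcal H_{n,k}(\psi_{EF})-\kappa|\le\varepsilon$ for all $E,F$ and all pure $\psi$. By purity, $(\Theta^c\otimes\mathrm{id})(\psi_{RE})$ and $(\Theta\otimes\mathrm{id})(\psi_{RF})$ have the same entropy. Property 2 thus gives
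$$
\Theta\approx_\varepsilon\mathcal H_{n,k}+\kappa\quad\Longrightarrow\quad\Theta^c\approx_\varepsilon\mathcal H_{k,n}+\kappa.\tag{8}
$$

## 4. From moments to entropies

### 4.1. A deterministic comparison theorem

For a tuple $Z=(Z_1,\dots,Z_d)$ of matrices of any common size, put
$$
\mathcal E(Z)=\frac1n\operatorname{Tr}\Big[\Big(\sum_iZ_iZ_i^*\Big)^2\Big]+\frac1k\operatorname{Tr}\Big[\Big(\sum_iZ_i^*Z_i\Big)^2\Big].
$$
Define a norm on tuples of $n\times k$ matrices by
$$
\|X\|_\star=\sup\Big\{\Big\|\sum_iX_i\otimes Z_i\Big\|_4:\ \mathcal E(Z)\le1\Big\}.
$$

**Definition 4.1.** Let $D\ge4$ be even. An orthonormal tuple $X$ is *$D$-planar* if all its moments of order $q\le D$ satisfy
$$
|\tau_X(\mathbf i,\mathbf j)-\tau_0(\mathbf i,\mathbf j)|\le(4d)^{-2D}N^{1-q}.
$$

**Theorem 4.2.** *Let $\Phi$ be the channel of an orthonormal tuple $X$.*

*(a) One has $\Phi\approx_\varepsilon\mathcal H_{n,k}$ with $\varepsilon=64\|X\|_\star^4+80$.*

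*(b) If $X$ is $D$-planar, then $\Phi\approx_\varepsilon\mathcal H_{n,k}$ with $\varepsilon=K(\log D)^2/D$.*

For the rest of the section, fix $Y$, and let $M$ be as in (3). Put $L_s=\log\det(1+MM^*/s)$. For $x\ge0$,
$$
\int_0^t\log(1+x/s)\,ds=x(1+\log t)-x\log x+o(1)\qquad(t\to\infty).
$$
Summing over the eigenvalues of $MM^*$, whose trace is one, gives
$$
H(MM^*)-\mathcal H_{n,k}(\omega)=\int_0^\infty(L_s-\Lambda_s)\,ds.\tag{9}
$$
The singular values of $M$ may be spread over arbitrarily many scales. We therefore rescale $M$ separately for each $s$, and seek an error bound that is integrable in $s$.

### 4.2. Rescaling and a companion matrix

Fix $s$ and a minimizer $(\alpha,\beta)$ of (1). Set
$$
Z_i=s^{-1/2}\alpha^{1/2}Y_i\beta^{1/2},\qquad W=\sum_iX_i\otimes Z_i,
$$
$$
S=\begin{pmatrix}0&W\\W^*&0\end{pmatrix},\qquad
\eta=\begin{pmatrix}\mathrm I_n\otimes(1-\alpha)&0\\0&\mathrm I_k\otimes(1-\beta)\end{pmatrix}.
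$$
Equations (6) become
$$
\frac1n\sum_iZ_iZ_i^*=1-\alpha,\qquad\frac1k\sum_iZ_i^*Z_i=1-\beta.\tag{10}
$$
In particular $0\le\eta<1$ and $\operatorname{Tr}\eta^2=\mathcal E(Z)$.

For $0\le u<1$, let $\varphi_u(t)=t^2/(1-ut)$, which is increasing on $[0,1]$. By (7),
$$
\operatorname{Tr}\varphi_u(\eta)\le\mu_u(s):=n\operatorname{Tr}\varphi_u\Big(\frac{\omega_E}{\omega_E+ns}\Big)+k\operatorname{Tr}\varphi_u\Big(\frac{\omega_F}{\omega_F+ks}\Big).
$$
The substitution $t=x/(x+ns)$ shows that an eigenvalue $x$ of $\omega_E$ contributes $x\int_0^1(1-ut)^{-1}dt$ to the integral of $\mu_u$. The same is true for $\omega_F$. Hence
$$
\int_0^\infty\mu_u(s)\,ds=2\int_0^1\frac{dt}{1-ut}\le2\log\frac e{1-u}.\tag{11}
$$
This bound does not depend on $\omega$ or on the dimensions of $E$ and $F$.

Now introduce
$$
T=\begin{pmatrix}S&-\eta^{1/2}\\\eta^{1/2}&0\end{pmatrix},\qquad\text{so that}\qquad\det(1-zT)=\det(1-zS+z^2\eta).\tag{12}
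$$
Conjugation by $1\oplus(-1)$ fixes $\eta$ and changes the sign of $S$, so this polynomial is even. The nonzero eigenvalues of $T$, counted with multiplicity, thus come in pairs $\pm\nu_j$. We put $\lambda_j=-\nu_j^2$, one for each pair.

**Lemma 4.3.** *Each $\lambda_j$ is negative or lies in the open unit disc. Moreover,*
$$
|L_s-\Lambda_s|\le\int_0^1|g(u)|\,du,\qquad\text{where}\quad g(u)=\sum_j\frac{\lambda_j^2}{1-u\lambda_j}.
$$

*Proof.* By (12), there is a unit vector $v$ with $(\nu_j^2-\nu_jS+\eta)v=0$. So $\nu_j$ is a root of a monic real quadratic with constant term $\langle v,\eta v\rangle\in[0,1)$. Either $\nu_j$ is real, or $|\nu_j|^2$ equals this constant term. This proves the first assertion.

Let $m=\sum_i\|Z_i\|_2^2$. Orthonormality of $X$ gives $\operatorname{Tr}S^2=2m$, and (10) gives $n\operatorname{Tr}(1-\alpha)=k\operatorname{Tr}(1-\beta)=m$. Therefore
$$
\sum_j\lambda_j=-\tfrac12\operatorname{Tr}T^2=-\tfrac12\operatorname{Tr}(S^2-2\eta)=m .
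$$
The last term of (1) also equals $m$, so
$$
\Lambda_s=-m-n\log\det\alpha-k\log\det\beta .
$$
Evaluating (12) at $z=\sqrt{-1}$ and taking a Schur complement, we find
$$
\prod_j(1-\lambda_j)=(\det\alpha)^n(\det\beta)^k\det(1+MM^*/s).
$$
Consequently
$$
L_s-\Lambda_s=\sum_j\big(\log|1-\lambda_j|+\operatorname{Re}\lambda_j\big)=-\operatorname{Re}\int_0^1u\,g(u)\,du.\qquad∎
$$

The next lemma controls the eigenvalues close to the singularity at $1$.

**Lemma 4.4.** *One has $\sum_j|\lambda_j|^2\le8(\|X\|_\star^4+1)\operatorname{Tr}\eta^2$ and, for $0\le u<1$,*
$$
|g(u)|\le(16\|X\|_\star^4+20)\,\mu_u(s).
$$

*Proof.* We use two consequences of the Schur triangular form, due to Weyl and Ky Fan (see [3, Chapters II–III]). The $\ell^4$ norm of the eigenvalues of $T$ is at most $\|T\|_4$. Their imaginary parts are majorized by the eigenvalues of the Hermitian matrix $\operatorname{Im}T$.

The first fact gives
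$$
2\sum_j|\lambda_j|^2\le\|T\|_4^4\le8\big(2\|W\|_4^4+2\operatorname{Tr}\eta^2\big),
$$
and $\|W\|_4^4\le\|X\|_\star^4\operatorname{Tr}\eta^2$ by definition.

Let $y_j=\operatorname{Im}\nu_j$. The eigenvalues of $\operatorname{Im}T$ are those of $\eta^{1/2}$ and their negatives. The function $y\mapsto\varphi_u(y^2)=\sum_{l\ge0}u^ly^{2l+4}$ is convex on $(-1,1)$, so the second fact gives
$$
\sum_j\varphi_u(y_j^2)\le\operatorname{Tr}\varphi_u(\eta).
$$
Since $\operatorname{Re}\lambda_j\le y_j^2$, we have $|1-u\lambda_j|\ge1-uy_j^2$. If $y_j^2\le\frac12$, the $j$th term of $g(u)$ has modulus at most $2|\lambda_j|^2$. Otherwise $\nu_j$ is not real, so $|\lambda_j|^2<1<4y_j^4$, and the term has modulus at most $4\varphi_u(y_j^2)$. Sum over $j$ and use $\operatorname{Tr}\eta^2\le\operatorname{Tr}\varphi_u(\eta)\le\mu_u(s)$. ∎

### 4.3. Cancellation of the planar terms

**Lemma 4.5.** *If $X$ is $D$-planar, then $\|X\|_\star^4\le2$ and*
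$$
\Big|\sum_j\lambda_j^\ell\Big|\le4^{-D}\operatorname{Tr}\eta^2\qquad(2\le\ell\le D).
$$

*Proof.* For an arbitrary tuple $Z$, expand $\|\sum_iX_i\otimes Z_i\|_4^4$ in the moments of order two of $X$. Replacing $\tau_X$ by $\tau_0$ gives exactly $\mathcal E(Z)$. Since $\|Z_i\|_4^4\le N\mathcal E(Z)$, Hölder's inequality bounds the error by $d^4(4d)^{-2D}\mathcal E(Z)$. This proves the first claim.

Return to the tuple $Z$ of Section 4.2, and expand
$$
(1-zS+z^2\eta)^{-1}=\sum_{p\ge0}z^pU_p .
$$
Then $U_p=\sum_{\mathcal A}(-1)^{|\mathcal A|}w_{\mathcal A}$. Here $\mathcal A$ runs over the collections of disjoint pairs $\{t,t+1\}\subset\{1,\dots,p\}$, and $w_{\mathcal A}$ is the word $S^p$ with each of these pairs replaced by $\eta$. The logarithmic derivative of (12) gives
$$
\sum_{p\ge1}z^p\operatorname{Tr}T^p=\operatorname{Tr}\big[(1-z^2\eta)(1-zS+z^2\eta)^{-1}-1\big].
$$
Hence
$$
2(-1)^\ell\sum_j\lambda_j^\ell=\operatorname{Tr}U_{2\ell}-\operatorname{Tr}(\eta U_{2\ell-2}).\tag{13}
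$$

Expand the right side in the moments of $X$. We claim that it becomes zero when $\tau_X$ is replaced by $\tau_0$. This replacement amounts to substituting a Gaussian tuple for $X$, with $Z$ and $\eta$ fixed, and retaining only noncrossing Wick pairings of the letters $S$.

By (10), contracting two adjacent letters gives $\mathbb ES^2=\eta$. Thus $w_{\mathcal A}$ contributes the Wick terms of those noncrossing pairings of $S^p$ that contain $\mathcal A$. A pairing with $t$ adjacent pairs receives total coefficient $(1-1)^t$ in $U_p$. Every nonempty noncrossing pairing has an adjacent pair, so this coefficient is zero. The same argument applies with the fixed factor $\eta$ in front. Since $2\ell-2\ge2$, the claim follows.

It remains to bound the error in the replacement. The right side of (13) contains at most $4^\ell$ words, each with $2q\le2\ell$ letters $S$. There is no error for $q=0$, nor for $q=1$, because $X$ is orthonormal.

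For $q\ge2$, the trace of a word is a sum of $2d^{2q}$ terms. Each is a moment of order $q$, multiplied by the trace of a product of $2q$ factors $Z_i$ or $Z_i^*$ and some contractions. By Hölder's inequality and (10), the latter trace has modulus at most
$$
\max_i\|Z_i\|_{2q}^{2q}\le\min\big\{n^q\operatorname{Tr}(1-\alpha)^q,\ k^q\operatorname{Tr}(1-\beta)^q\big\}\le N^{q-1}\operatorname{Tr}\eta^2 .
$$
We obtain $|\sum_j\lambda_j^\ell|\le4^\ell d^{2\ell}(4d)^{-2D}\operatorname{Tr}\eta^2\le4^{-D}\operatorname{Tr}\eta^2$. ∎

### 4.4. Proof of Theorem 4.2

By (9), (11) and Lemmas 4.3 and 4.4,
$$
|H(MM^*)-\mathcal H_{n,k}(\omega)|\le2(16\|X\|_\star^4+20)\int_0^1\log\frac e{1-u}\,du=64\|X\|_\star^4+80 .
$$
This is (a).

For (b), recall that $D$ is even and that every $\lambda_j$ outside the open unit disc is real. Lemmas 4.4 and 4.5 give
$$
\sum_j|\lambda_j|^D\le\Big|\sum_j\lambda_j^D\Big|+2\sum_j|\lambda_j|^2\le49\operatorname{Tr}\eta^2 .
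$$
Write
$$
g(u)=\sum_{\ell=2}^{D-1}u^{\ell-2}\sum_j\lambda_j^\ell+u^{D-2}\sum_j\frac{\lambda_j^D}{1-u\lambda_j}.
$$
Since $|1-u\lambda_j|\ge1-u$, it follows that
$$
|g(u)|\le\Big(D4^{-D}+\frac{49u^{D-2}}{1-u}\Big)\mu_0(s).
$$

Let $v=(\log D)/(D-2)\in(0,1)$. Use this estimate for $u\le1-v$, and Lemma 4.4 for $u>1-v$. Integrating over $u$ and $s$, with (11), we get
$$
|H(MM^*)-\mathcal H_{n,k}(\omega)|\le2D4^{-D}+\frac{98(1-v)^{D-1}}{v(D-1)}+104\,v\Big(2+\log\frac1v\Big).
$$
The middle term is at most $98/D$, so the sum is at most $K(\log D)^2/D$. ∎

## 5. Gaussianization of random isometries

### 5.1. Moment estimates

View a Gaussian tuple $G$ as an $nk\times d$ matrix and let $\Gamma=G^*G$. By unitary invariance, $V=G\Gamma^{-1/2}$ is a Haar isometry, independent of $\Gamma$.

**Proposition 5.1.** *There is a universal constant $K_1\ge1$ such that, if $D\ge4$ is even and $(dD)^{K_1D}\le nk$, then a Haar isometry is $D$-planar with probability at least $1-(nk)^{-2}$.*

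*Proof.* In a crossing term of (4), the exponents of $k$ and $n$ inside the sum are positive and add up to at most $q-1$. Hence
$$
|\mathbb E\tau_G-\tau_0|\le q!\,N^{1-q}/(nk).
$$
The variance of $\tau_G$ is a Wick sum over the permutations in $\mathcal S_{2q}$ that connect the two traces. For these, the two exponents add up to at most $2q$, by Section 2.3. So the variance is at most $(2q)!\,N^{2-2q}/(nk)$, and
$$
N^{q-1}\|\tau_G-\tau_0\|_{L^2}\le2(2q)^q(nk)^{-1/2}.\tag{14}
$$

A Gaussian polynomial $f$ of degree at most $2q$ satisfies $\|f\|_{L^{12}}\le11^q\|f\|_{L^2}$, by hypercontractivity [16, Chapter 5]. Markov's inequality and a union bound now give
$$
N^{q-1}|\tau_G-\tau_0|\le(nk)^{-1/4}\quad\text{for all moments of order }q\le D,\tag{15}
$$
except with probability at most $Dd^{2D}2^{12}(22D)^{12D}(nk)^{-3}$. For large $K_1$ this is at most $(nk)^{-2}$.

Assume (15) and put $x=d(nk)^{-1/4}\le\frac12$. The case $q=1$ shows that $\Gamma-1$ has maximum absolute column sum at most $x$. By the binomial series, so does $\Gamma^{-1/2}-1$. Multilinearity of the moments, (5) and (15) then yield
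$$
N^{q-1}|\tau_X-\tau_G|\le\big((1+x)^{2q}-1\big)(4^q+1)\le2\cdot16^Dx .
$$
Thus $N^{q-1}|\tau_X-\tau_0|\le3\cdot16^Dx$, which is at most $(4d)^{-2D}$ for large $K_1$. ∎

**Proposition 5.2.** *If $d\le\max(n,k)$, a Haar isometry satisfies $\|X\|_\star\le K$ with probability at least $1-(nk)^{-2}$.*

The proof is in the Appendix.

*Proof of Theorem 1.3.* Suppose first that $\delta\le1/(4K_1)$. Let $D$ be the largest even integer not exceeding $1/(K_1\delta)$. Then $4\le D\le\log nk$, and so
$$
(dD)^{K_1D}\le(d\log nk)^{1/\delta}=nk .
$$
Apply Proposition 5.1 and Theorem 4.2(b).

If $\delta>1/(4K_1)$, then $\delta\log^2(2/\delta)$ is bounded below by a positive universal constant. Apply Proposition 5.2 and Theorem 4.2(a). ∎

### 5.2. The planar entropy of pure states

**Corollary 5.3.** *If $\omega$ is pure, then $\mathcal H_{n,k}(\omega)=\mathsf h(n,k)+H(\omega_E)$. For any state $\omega$ and any decomposition $\omega=\sum_xp_x\omega^x$ into pure states,*
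$$
\mathcal H_{n,k}(\omega)\ge\mathsf h(n,k)+\sum_xp_xH(\omega^x_E).\tag{16}
$$

*Proof.* Take $d=1$, and let $X_1$ be a uniform unit vector of $\mathbb C^{tn}\otimes\mathbb C^{tk}$. Then $M=X_1\otimes Y_1$, so $H(MM^*)=H(X_1X_1^*)+H(\omega_E)$. As $t\to\infty$, [5, Corollary 4.6] gives $H(X_1X_1^*)=\mathsf h(n,k)+\log t+o(1)$ in probability. Comparing with Theorem 1.3 and Proposition 3.2(3) proves the first assertion. The second follows by concavity. ∎

For a state $\rho$ of $\mathbb C^d$, let $f_{n,k}(\rho)$ be its planar entropy with $E=\mathbb C$ and $F=\mathbb C^d$. This is a concave function that depends only on the spectrum of $\rho$. By Proposition 3.2(4) and Corollary 5.3,
$$
f_{n,k}(\rho)=\mathsf h(n,k)\ \text{ for pure }\rho,\qquad\max f_{n,k}=f_{n,k}(\mathrm I/d)=\mathsf h(n,kd).\tag{17}
$$
If $\Theta\approx_\varepsilon\mathcal H_{n,k}+\kappa$, then purifying $\rho$ on $F$ shows that
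$$
|H(\Theta(\rho))-f_{n,k}(\rho)-\kappa|\le\varepsilon.\tag{18}
$$

## 6. Capacities

In this section $\Phi$ is any channel with $\Phi\approx_\varepsilon\mathcal H_{n,k}$. We show that it satisfies the four conclusions of Theorem 1.1. Together with Theorem 1.3, this proves that theorem.

### 6.1. Classical capacity and entanglement cost

**Proposition 6.1.** *Conclusions 1, 3 and 4 of Theorem 1.1 hold for $\Phi$.*

*Proof.* By (17) and (18), every pure input has output entropy within $\varepsilon$ of $\mathsf h(n,k)$. Every output entropy is at most $\mathsf h(n,kd)+\varepsilon$. The uniform ensemble on an orthonormal basis gives
$$
\chi(\Phi)\ge C_*-2\varepsilon.\tag{19}
$$

Let $\Psi$ have input $R'$, output $E$ and environment $F$. Let $\rho$ be a pure state of $RR'$, and decompose $\rho_{R'}=\sum_yq_y\sigma_y$ into pure states. The Stinespring isometry of $\Psi$ carries this to a pure-state decomposition on $EF$. By (16),
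$$
H((\Phi\otimes\Psi)(\rho))\ge\mathsf h(n,k)-\varepsilon+\sum_yq_yH(\Psi(\sigma_y)).\tag{20}
$$
This proves the statement about $H_{\min}$ in conclusion 4.

By induction, (20) also gives $H_{\min}(\Phi^{\otimes r})\ge r(\mathsf h(n,k)-\varepsilon)$. If $\sigma$ is supported on the range of $V$, every pure state in a decomposition of $\sigma^{\otimes r}$ lies in the range of $V^{\otimes r}$. Hence
$$
\mathsf h(n,k)-\varepsilon\le E_C(\sigma)\le E_F(\sigma)\le\mathsf h(n,k)+\varepsilon,
$$
which is conclusion 3.

Now take an ensemble of pure inputs for $\Phi\otimes\Psi$, with average $\bar\rho$. By subadditivity, its average output has entropy at most $\mathsf h(n,kd)+\varepsilon+H(\Psi(\bar\rho_{R'}))$. Apply (20) to each member. The resulting states $\sigma_y$ together form an ensemble with average $\bar\rho_{R'}$, so
$$
\chi(\Phi\otimes\Psi)\le C_*+2\varepsilon+\chi(\Psi).
$$
With (19), this completes conclusion 4. Iteration gives $\chi(\Phi^{\otimes r})\le r(C_*+2\varepsilon)$, and conclusion 1 follows since $C(\Phi)\ge\chi(\Phi)$. ∎

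### 6.2. An auxiliary pair of channels

We do not construct a map from the output of $\Phi$ to its environment. It is enough to find two other channels that have nearly the same entropies as $\Phi$ and $\Phi^c$, and are related by such a map.

**Lemma 6.2.** *Let $n\ge k$ and $\theta>0$. There are channels $\Theta$, $\mathcal D$ and constants $\kappa,\kappa'$ such that*
$$
\Theta\approx_\theta\mathcal H_{n,k}+\kappa,\qquad\mathcal D\circ\Theta\approx_\theta\mathcal H_{k,n}+\kappa'.
$$

*Proof.* Keep $d,n,k$ fixed and let $t\to\infty$. For $b\in\mathbb Z/n^2\mathbb Z$, take independent Gaussian tuples $G^b$ of size $t\times tnk$, and orthonormalize them to $X^b=G^b\Gamma_b^{-1/2}$. For a nonempty set $B$ of indices, stack the matrices $X_i^b$, $b\in B$, vertically and divide by $\sqrt{|B|}$. This gives an orthonormal tuple $X^B$ of size $t|B|\times tnk$. Call its channel $\Theta_B$.

The same stacking applied to the $G^b$ gives a Gaussian tuple $G^B$, to which (14) applies. Since $\Gamma_b\to1$, we have in probability, for each fixed $q$,
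$$
\|X_i^B-G_i^B\|_{2q}=o(1)\max_j\|G_j^B\|_{2q},\qquad\|G_j^B\|_{2q}^{2q}=O(t^{1-q}).
$$
By Hölder's inequality, $\tau_{X^B}-\tau_0=o(t^{1-q})$. Thus, for each fixed $D$, all the $X^B$ are $D$-planar with probability tending to one. By Theorem 4.2(b), we can fix $t$ and a realization such that $\Theta_B\approx_\theta\mathcal H_{t|B|,\,tnk}$ for every $B$.

Let $\Theta$ correspond to the full index set. Its dimensions are $tn\cdot(n,k)$, so Proposition 3.2(3) gives the first assertion with $\kappa=\log(tn)$.

Let $B_b=\{b+1,\dots,b+k^2\}$, and let $\Pi_b$ project onto the corresponding rows. Every index lies in $k^2$ of these sets, so
$$
\mathcal D(\sigma)=\bigoplus_bk^{-2}\,\Pi_b\sigma\Pi_b
$$
is a channel. It satisfies $\mathcal D\circ\Theta=\bigoplus_bn^{-2}\Theta_{B_b}$. The output entropy of this direct sum, with any reference, is $2\log n$ plus the average of the output entropies of the $\Theta_{B_b}$. Each of these has dimensions $tk\cdot(k,n)$. The second assertion follows with $\kappa'=\log(tk)+2\log n$. ∎

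### 6.3. Quantum and private capacities

**Proposition 6.3.** *Conclusion 2 of Theorem 1.1 holds for $\Phi$.*

*Proof.* Suppose first that $n\ge k$. With the channels of Lemma 6.2, define
$$
\widetilde I_r(\rho)=H(\Theta^{\otimes r}(\rho))-H((\mathcal D\circ\Theta)^{\otimes r}(\rho))-r(\kappa-\kappa').
$$
By (8), $\Phi^c\approx_\varepsilon\mathcal H_{k,n}$. Lemma 2.1, applied to the pairs $(\Phi,\Theta)$ and $(\Phi^c,\mathcal D\circ\Theta)$, gives
$$
|I_r(\rho)-\widetilde I_r(\rho)|\le2r(\varepsilon+\theta).\tag{21}
$$

Up to its additive constant, $\widetilde I_r$ is the entropy of the $r$ environments of $\mathcal D$ conditioned on the $r$ outputs of $\mathcal D$. Strong subadditivity implies that $\widetilde I_r$ is concave and that
$$
\widetilde I_r(\rho)\le\sum_{j=1}^r\widetilde I_1(\rho_j),\tag{22}
$$
where the $\rho_j$ are the one-site marginals.

Let $f=f_{n,k}-f_{k,n}$. By (18), $|f-\widetilde I_1|\le2\theta$. Since $\theta$ is arbitrary, $f$ is concave. It is also unitarily invariant, so it attains its maximum at $\mathrm I/d$. It vanishes on pure states, and therefore (17) gives
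$$
\max f=\mathsf h(n,kd)-\mathsf h(k,nd)=Q_*.
$$
By (22), $\widetilde I_r\le r(Q_*+2\theta)$.

For a lower bound, note that $\Theta^{\otimes r}$ and $(\Theta^c)^{\otimes r}$ have equal output entropies on pure inputs. By (8) and Lemma 2.1, applied to $(\Theta^c,\mathcal D\circ\Theta)$, we get $\widetilde I_r\ge-2r\theta$ on pure inputs. Concavity extends this to all inputs. Letting $\theta\to0$ in (21), we conclude that
$$
-2r\varepsilon\le I_r(\rho)\le r(Q_*+2\varepsilon)\qquad\text{for all }r,\rho.\tag{23}
$$
Hence $Q(\Phi)\le Q_*+2\varepsilon$ and $P(\Phi)\le Q_*+4\varepsilon$. In the other direction, $P(\Phi)\ge Q(\Phi)\ge I_1(\mathrm I/d)\ge Q_*-2\varepsilon$.

Suppose now that $n<k$, and apply the preceding argument to $\Phi^c$. This changes the signs of $I_r$ and of $\mathsf h(n,kd)-\mathsf h(k,nd)$, so $Q_*=0$. The lower bound in (23) becomes $I_r\le2r\varepsilon$, whence $Q(\Phi)\le2\varepsilon$. By (21), $I_r$ is within $2r(\varepsilon+\theta)$ of a convex function, for every $\theta>0$. Thus
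$$
I_r(\bar\rho)-\sum_xp_xI_r(\rho_x)\le4r\varepsilon
$$
for every ensemble, and $P(\Phi)\le4\varepsilon$. ∎

**Remark 6.4.** This section does not use the distribution of $V$. By Theorem 4.2(b), the four conclusions of Theorem 1.1 hold for every $D$-planar isometry, with $\varepsilon=K(\log D)^2/D$. For such a channel, finitely many traces of words in the $X_i$ certify the values of all three capacities to this accuracy.

**Question 6.5.** When $d$ is a fixed positive power of $n$ and $k\sim cn$, our argument controls only boundedly many moments, and the error bound does not tend to zero. Do the limits of Corollary 1.2 persist in that range, in particular for $d=n$?

## Appendix

*Proof of Proposition 5.2.* We use the Gaussian comparison of Marcus and Pisier [19], followed by decoupling and a moment bound in the manner of [9, 22]. Transposing all matrices exchanges $n$ and $k$, so we may assume $n\ge k$ and $d\le n$.

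Write $G=V\Gamma^{1/2}$ as in Section 5.1. By invariance, $\mathbb E\Gamma^{1/2}=a\mathrm I$ for a scalar $a$. With the normalized trace, $\mathbb E\operatorname{tr}\Gamma=1$ and $\mathbb E\operatorname{tr}\Gamma^2=1+d/(nk)\le2$. Hölder's inequality gives $a\ge2^{-1/2}$. Since $\mathbb E[G\mid V]=aV$, Jensen's inequality yields
$$
\mathbb E\|X\|_\star^{4n}\le4^n\,\mathbb E\|G\|_\star^{4n}.\tag{24}
$$

Let $\Delta:\mathbb C^{d^2}\to\mathbb C^{n^2}$ send $e_i\otimes e_j$ to $G_iG_j^*-\delta_{ij}\mathrm I/n$. For $W=\sum_iG_i\otimes Z_i$,
$$
\|WW^*\|_2\le\frac1{\sqrt n}\Big\|\sum_iZ_iZ_i^*\Big\|_2+\|\Delta\|_\infty\Big(\sum_{i,j}\|Z_iZ_j^*\|_2^2\Big)^{1/2}.
$$
The last sum equals $\operatorname{Tr}[(\sum_iZ_i^*Z_i)^2]\le k\mathcal E(Z)$. Hence
$$
\|G\|_\star^2\le1+\sqrt k\,\|\Delta\|_\infty.\tag{25}
$$

For $l\le k$, let $A_l$ be the $n\times d$ matrix whose $i$th column is the $l$th column of $G_i$. Then
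$$
\Delta=\sum_l\big(A_l\otimes\bar A_l-\mathbb E\,A_l\otimes\bar A_l\big).
$$
By Jensen's inequality we may replace the expectation by an independent copy $A_l'\otimes\bar A_l'$. With $A_l^\pm=(A_l\pm A_l')/\sqrt2$, the $l$th summand becomes $A_l^+\otimes\bar A_l^-+A_l^-\otimes\bar A_l^+$. The families $A^+$ and $A^-$ are independent and distributed like $A$. Therefore
$$
\mathbb E\|\Delta\|_\infty^{2n}\le4^n\,\mathbb E\Big\|\sum_lA_l\otimes A_l'\Big\|_{2n}^{2n}.
$$

Write the Wick expansion of $\mathbb E\|A_1\|_{2n}^{2n}$ as $\sum_{\pi\in\mathcal S_n}w(\pi)$, where $w(\pi)\ge0$. Then
$$
\mathbb E\Big\|\sum_lA_l\otimes A_l'\Big\|_{2n}^{2n}=\sum_{\pi,\sigma}w(\pi)w(\sigma)k^{\#(\pi^{-1}\sigma)}\le k^n\big(\mathbb E\|A_1\|_{2n}^{2n}\big)^2.
$$
The matrix $\sqrt{nk}\,A_1$ is standard Gaussian of size $n\times d$ with $d\le n$. Its operator norm has mean $O(\sqrt n)$ and Gaussian tails, so $\mathbb E\|A_1\|_{2n}^{2n}\le n(K/k)^n$.

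It follows that $\mathbb E(\sqrt k\|\Delta\|_\infty)^{2n}\le K^n$. By (24) and (25), $\mathbb E\|X\|_\star^{4n}\le K^n$. Markov's inequality now bounds $\|X\|_\star$ by a universal constant, except with probability at most $e^{-4n}\le(nk)^{-2}$. ∎
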